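\documentclass[11pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,enumitem}
\usepackage{algpseudocode,algorithm}
\usepackage{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Given:}}
\algrenewcommand\algorithmicensure{\textbf{Return:}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}[1]{\mathrm{P}\left[#1\right]}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Bc}{\mathcal{B}}
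\newcommand{\Ec}{\mathcal{E}}
\newcommand{\lam}{\boldsymbol{\lambda}}
\newcommand{\tht}{\boldsymbol{\theta}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\db}{\mathbf{d}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}

\begin{document}
\title{The price of any-precision quantization of neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

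\begin{abstract}
Any-precision quantization stores a trained network as one bit string whose prefixes decode to models of increasing accuracy. Such nesting is known to be free if the decoder has the calibration data. Withholding the data from the decoder is known to be almost free if only one precision is needed. We show that the two requirements together are expensive. For a single neuron and well-separated precisions, we determine the loss exactly in terms of the spectrum of the data. It is positive unless the spectrum is flat, and as the number of precisions grows, the largest loss tends to that of a quantizer that ignores the data. For a layer of $N$ neurons, the worst-case loss is a factor of exactly $(1+1/N)^{N+1}$ in the number of bits, attained by repeatedly encoding neurons from scratch. If the layer has only $n\le N$ inputs, the factor is $1+\Theta(n/N)$, and for square layers it is asymptotically at least $5/4$.
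\end{abstract}
\maketitle

\section{Introduction}

A \emph{network layer} with $n$ inputs and $N$ neurons is a map $\x\mapsto\varphi(\W^\top\x)$, where the activation function $\varphi$ acts entry-wise and the columns of $\W\in\R^{n\times N}$ hold the weights of the neurons. \emph{Post-training quantization} replaces $\W$ by a matrix $\Q$ that has a short binary description. If the columns of $\X$ are calibration inputs and $\Hb=\X\X^\top$, the usual measure of error is
\begin{equation}\label{eq:error}
\|\W-\Q\|_{\Hb}^2:=\tr\big((\W-\Q)^\top\Hb(\W-\Q)\big)=\|\X^\top(\W-\Q)\|_F^2 .
\end{equation}
Methods such as GPTQ \cite{frantar} use $\Hb$ to steer the rounding error into directions in which the data is small. Only the encoder does so. The decoder, which turns bits back into weights on the target device, sees nothing but the stored bits.

One often wants to run the same network at several precisions, depending on the available memory and time. \emph{Any-precision} or \emph{Matryoshka} quantization \cite{park,nair,kleinegger} stores a single bit string and decodes a model $\Q_k$ from its first $B_k$ bits, for several lengths $B_1\le\dots\le B_K$. The basic question about such a format is whether all of $\Q_1,\dots,\Q_K$ can be as accurate as the best separately quantized models of the same sizes and, if not, how many bits are lost.

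\subsection{Related work}
Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Hb$. For standard Gaussian weights and a decoder that knows $\Hb$, the optimal trade-off is given by reverse waterfilling. At \emph{level} $t\in(0,\lambda_1]$, the error per neuron and the number of bits per weight are
\begin{equation}\label{eq:wf}
D(t)=\sum_{i=1}^n\min\{\lambda_i,t\},\qquad R(t)=\frac1{2n}\sum_{i=1}^n\log\max\Big\{1,\frac{\lambda_i}{t}\Big\}.
\end{equation}
Two recent results suggest that nesting should cost little. Babaoglu, Chen and Khisti \cite{babaoglu} show that one bit string can attain \eqref{eq:wf} at all levels simultaneously. Their theorem extends the successive refinability of Gaussian sources \cite{equitz} to the error \eqref{eq:error}, but its decoder uses $\X$. Harbuzova, Ordentlich and Polyanskiy \cite{harbuzova} treat a single level and a decoder that does not know $\Hb$, a setting that goes back to \cite{martinian} for diagonal $\Hb$. They show that, for large $n$,
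\begin{equation}\label{eq:hop}
R(t)+0.11
\end{equation}
bits per weight suffice. In addition, for the unweighted squared error, nesting costs at most half a bit per sample for every memoryless source \cite{lastras}.

The experimental evidence is mixed. Refining a coarse GPTQ model performs poorly \cite{park}, and so does truncating a fine one, whereas optimizing several precisions jointly can match separate runs of GPTQ \cite{kleinegger}. These works leave open whether a bound like \eqref{eq:hop} can hold at several levels at once. We know of no earlier lower bound on the cost of nesting when the decoder lacks $\Hb$.

\subsection{Contribution}
We show that no such bound holds, with $0.11$ or with any other constant, and we determine what replaces it.

For a single neuron and well-separated levels, Theorem \ref{thm:neuron} gives the exact set of achievable rates. Whatever a coarse model gains from the calibration data creates a cost for all finer models. With many levels, no nested code can therefore be uniformly better than one that ignores the data.

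In the worst case over spectra the loss is multiplicative. For a layer of $N$ neurons, the rate
\[
\Big(1+\frac1N\Big)^{N+1}R(t)
\]
is achievable at all levels up to lower-order terms (Theorem \ref{thm:upper}), and no smaller factor works for all $n$ (Corollary \ref{cor:restart}). The factor is $4$ for one neuron and decreases to $e$. If $N\ge n$, it pays to store the eigenvectors of $\Hb$, which gives the factor $1+n/N$. Corollary \ref{cor:wide} shows that the excess $n/N$ is optimal up to a factor of $4+o(1)$, and asymptotically exact as $N/n\to\infty$. The lower bounds hold for Gaussian weights and for decoders of unlimited computational power.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Logarithms are to base $2$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $\|\cdot\|$ is the operator norm. Products and functions of vectors are taken entry-wise, and $\av{\vb}$ is the average of the entries of $\vb$. For $\vb\in(0,\infty)^n$ we set
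\[
J(\vb)=\tfrac12\big(\log\av{\vb}-\av{\log\vb}\big).
\]
This quantity is scale-invariant and non-negative, and it vanishes only on constant vectors. We denote by $\Bc$ the Euclidean ball of radius $\sqrt n$ in $\R^n$. We use repeatedly that a ball of radius $\beta$ in $\R^p$ has volume at most $(2\pi e\beta^2/p)^{p/2}$.

We call $\W$ \emph{bounded} if each of its columns has $\ell_1$-norm at most $n$. By Gaussian concentration, a standard Gaussian matrix is bounded with probability at least $1-Ne^{-cn}$.

\section{Nesting quantized network layers}

Throughout, $\lam=(\lambda_1,\dots,\lambda_n)$ is a fixed spectrum and $\Hb$ ranges over the symmetric matrices with this spectrum. The decoder may depend on $\lam$, which only strengthens the lower bounds.

\begin{definition}[Nested code]\label{def:code}
A \emph{nested code} for the levels $t_1>\dots>t_K$ consists of lengths $B_1\le\dots\le B_K$ and decoders $g_k\colon\{0,1\}^{B_k}\to\R^{n\times N}$. Its \emph{rates} are $r_k=B_k/(nN)$. It \emph{serves} the pair $(\W,\Hb)$ if there is a string $\sigma\in\{0,1\}^{B_K}$ such that the matrices $\Q_k=g_k(\sigma_1,\dots,\sigma_{B_k})$ satisfy
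\[
\|\W-\Q_k\|_{\Hb}^2\le N\,D(t_k)\qquad\text{for all }k\in[K].
\]
The code is \emph{reliable} if it serves $(\W,\Ub\diag(\lam)\Ub^\top)$ with probability at least $1/2$, where $\W$ is standard Gaussian and $\Ub$ is an independent Haar orthogonal matrix.
\end{definition}

On served pairs we take $\sigma$ to be the first suitable string, so that the $\Q_k$ are functions of $(\W,\Hb)$. Scales, learned codebooks and other side information count as part of $\sigma$. Randomness shared by encoder and decoder, such as a random rotation, can be fixed by averaging, so it does not affect our lower bounds.

\subsection{Nesting a single neuron}

We start with $N=1$. Suppose that the error of the $k$-th model has variances proportional to a vector $\vb_k$ in the eigenbasis of $\Hb$. For this model alone, the best choice is $\vb_k=1/\lam$. The next model, however, has to describe this error to a decoder that does not know the eigenbasis, and for that purpose a constant vector is best. The following theorem shows that this conflict accounts for the whole loss. Given \emph{profiles} $\vb_1,\dots,\vb_K\in(0,\infty)^n$, define
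\begin{equation}\label{eq:loss}
\ell_k=J(\lam\vb_k)+\sum_{j<k}J(\vb_j),\qquad k\in[K].
\end{equation}

\begin{theorem}\label{thm:neuron}
Let $N=1$, $\eta\in(0,1/2]$ and $\kappa=\lambda_1/\lambda_n<\infty$. Suppose that $t_k\le\eta^2t_{k-1}/\kappa$ for $k\in[K]$, where $t_0=\lambda_1$, and that $n$ is large enough in terms of $\eta$ and $\lambda_1/t_K$.
\begin{enumerate}[label=(\roman*)]
\item For any profiles there is a nested code with $r_k\le R(t_k)+\ell_k+CK\eta$ for all $k$ that serves every pair $(\w,\Hb)$ with $\|\w\|_2\le(1+\eta)\sqrt n$. In particular, it is reliable.
\item For any reliable nested code there are profiles with $r_k\ge R(t_k)+\ell_k-CK\eta$ for all $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both $K$ and $\kappa$ are bounded in terms of $\lambda_1/t_K$. Scaling $\lam$ and the levels together, we may assume that $\av{\log\lam}=0$. Since $t_k\le\lambda_n$, we have $R(t_k)=-\frac12\log t_k$, and the $k$-th requirement reads $\w-\q_k\in\sqrt{t_k}\,\Ec_{\Hb}$, where
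\begin{equation}\label{eq:sandwich}
\Ec_{\Hb}=\{\e\colon\|\e\|_{\Hb}^2\le n\},\qquad \lambda_1^{-1/2}\Bc\subset\Ec_{\Hb}\subset\lambda_n^{-1/2}\Bc .
\end{equation}
For $\delta>0$, define
\begin{equation}\label{eq:f}
f(\delta)=\frac1n\log\frac{\vol(\Ec_{\Hb}\cap\delta\Bc)}{\vol(\Bc)},\qquad
\psi(\delta)=\max\Big\{\tfrac12\av{\log\vb}\colon\av{\lam\vb}\le1,\ \av{\vb}\le\delta^2\Big\}.
\end{equation}
These functions depend only on $\lam$, and $\psi-\eta\le f\le\psi$ by Lemma \ref{lem:volume}.

(i) Normalize $\av{\lam\vb_k}=1$ and put $\delta_k=\av{\vb_k}^{1/2}\in[\lambda_1^{-1/2},\lambda_n^{-1/2}]$. Then $f(\delta_k)\ge\frac12\av{\log\vb_k}-\eta$, that is,
\begin{equation}\label{eq:fJ}
-f(\delta_k)\le J(\lam\vb_k)+\eta,\qquad\log\delta_k-f(\delta_k)\le J(\vb_k)+\eta .
\end{equation}
Let $a_0=1+\eta$ and $a_k=\sqrt{t_k}\,\delta_k$. The spacing of the levels gives $a_k\le\eta a_{k-1}$. Hence, for every $\Hb$ and every $\x\in a_{k-1}\Bc$, the set $\x+\sqrt{t_k}(\Ec_{\Hb}\cap\delta_k\Bc)$ lies in $(1+\eta)a_{k-1}\Bc$ and fills the fraction
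\[
p_k=\bigg(\frac{\sqrt{t_k}\,2^{f(\delta_k)}}{(1+\eta)a_{k-1}}\bigg)^n
\]
of this ball. These sets are defined by two quadratic inequalities, so their VC dimension is at most $Cn^2$. By the $\varepsilon$-net theorem \cite{haussler,blumer}, there is a set $\mathcal C_k$ of at most $Cn^2p_k^{-1}\log(2/p_k)$ points that meets all of them.

The encoder starts with $\q_0=\mathbf 0$. Given $\w-\q_{k-1}\in a_{k-1}\Bc$, it appends the index of a point of $\mathcal C_k$ in the set belonging to $\x=\w-\q_{k-1}$, and adds this point to $\q_{k-1}$ to form $\q_k$. Then $\w-\q_k$ lies in $\sqrt{t_k}\,\Ec_{\Hb}$ and in $a_k\Bc$, so the process continues. For large $n$,
\[
r_k\le\frac1n\sum_{j\le k}\log\frac1{p_j}+\eta\le R(t_k)-f(\delta_k)+\sum_{j<k}\big(\log\delta_j-f(\delta_j)\big)+CK\eta,
\]
and \eqref{eq:fJ} gives the claim.

(ii) On a served pair, let $\e_k=\w-\q_k$, let $\db_k=\q_{k+1}-\q_k$ for $k<K$, and let $L_k$ be the span of $\db_1,\dots,\db_{k-1}$. Since $\db_k=\e_k-\e_{k+1}$,
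\begin{equation}\label{eq:d}
\db_k\in(1+\eta)\sqrt{t_k}\,\Ec_{\Hb}.
\end{equation}
For $k<K$ put $\tilde\delta_k=\dist(\db_k,L_k)/\sqrt{nt_k}\le(1+\eta)\lambda_n^{-1/2}$. Let $\delta_k$ be the smallest number of the form $(1+\eta)^i\lambda_1^{-1/2}$, $i=0,1,\dots$, that is at least $\tilde\delta_k$, and let $\delta_K=\lambda_n^{-1/2}$. We have
\begin{equation}\label{eq:e}
\e_k\in\sqrt{t_k}\,\Ec_{\Hb},\qquad\dist(\e_k,L_k)\le(1+\eta)\delta_k\sqrt{nt_k}.
\end{equation}
Indeed, for $k<K$ this follows from $\|\e_{k+1}\|_2\le\sqrt{nt_{k+1}/\lambda_n}\le\eta\sqrt{nt_k/\lambda_1}$, and for $k=K$ from \eqref{eq:sandwich}. The number of possible vectors $(\delta_1,\dots,\delta_K)$ is bounded independently of $n$. Thus there is an event $\Omega$ of probability at least $2^{-\eta n}$ on which the pair is served, $\|\w\|_2^2\ge(1-\eta)n$, and this vector takes one fixed value.

Fix $k$ and a prefix of length $B_k$ that occurs on $\Omega$. The prefix determines $\q_k$ and $\db_1,\dots,\db_{k-1}$, so we treat these vectors as deterministic. Let $j<k$. Conditionally on $\Ub^\top\db_1,\dots,\Ub^\top\db_{j-1}$, we have $\Ub^\top\db_j/\sqrt{t_j}=\x+\tilde\delta_j\tht$, where $\x$ is fixed and $\tht$ is uniform on the sphere of radius $\sqrt n$ in $(\Ub^\top L_j)^\perp$. The conditional probability that $\db_j$ satisfies \eqref{eq:d} is therefore at most
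\[
2^{n(f(\delta_j)-\log\delta_j+C\eta)}.
\]
If $\delta_j=\lambda_1^{-1/2}$, this bound is trivial because $f(\delta_j)=\log\delta_j$. Otherwise $\delta_j/(1+\eta)<\tilde\delta_j\le\delta_j$, and it follows from Lemma \ref{lem:slices}(b) and the monotonicity of $f$.

On the set $\|\w\|_2^2\ge(1-\eta)n$, the density of $\w$ is at most $e^{\eta n/2}/\vol(\Bc)$. By Lemma \ref{lem:slices}(a), conditionally on $\Ub$, the probability that $\w$ lies in this set and satisfies \eqref{eq:e} is at most $2^{n(f(\delta_k)-R(t_k)+C\eta)}$. We multiply these estimates, sum over the at most $2^{nr_k}$ prefixes, and compare with $\prob{\Omega}$. This yields
\[
r_k\ge R(t_k)-f(\delta_k)+\sum_{j<k}\big(\log\delta_j-f(\delta_j)\big)-CK\eta .
\]
Finally, let $\vb_j$ attain $\psi(\delta_j)$. Then $J(\lam\vb_j)\le-\psi(\delta_j)\le-f(\delta_j)$ and, likewise, $J(\vb_j)\le\log\delta_j-f(\delta_j)$.
\end{proof}

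Taking $K=1$ and $\vb_1=1/\lam$ shows that each level can be served by itself at rate $R(t_k)+C\eta$. The losses $\ell_k$ are thus caused by nesting alone. They can be optimized in closed form when there are two levels, and in the limit of many.

\begin{corollary}\label{cor:neuron}
The losses \eqref{eq:loss} have the following properties.
\begin{enumerate}[label=(\roman*)]
\item For $K=2$, the minimum of $\ell_1+\ell_2$ over all profiles equals
\[
\min_{s>0}\ \frac1n\sum_{i=1}^n\log\frac{1+s\lambda_i}{2\sqrt{s\lambda_i}},
\]
which is positive unless all eigenvalues coincide.
\item As $K\to\infty$, the infimum of $\max_k\ell_k$ over all profiles tends to $J(\lam)$, uniformly in $n$ and over spectra with bounded $\kappa$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The choice $\vb_2=1/\lam$ is optimal. For $\vb=\vb_1$ we have $\sqrt{\av{\lam\vb}\av{\vb}}=\min_{s>0}\av{(1+s\lam)\vb}/(2\sqrt s)$, so
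\[
J(\lam\vb)+J(\vb)=\min_{s>0}\bigg[2J\big((1+s\lam)\vb\big)+\av{\log\frac{1+s\lam}{2\sqrt{s\lam}}}\bigg].
\]
The first term vanishes for $\vb=1/(1+s\lam)$. The second tends to infinity as $s\to0$ or $s\to\infty$, and it vanishes only if $s\lambda_i=1$ for all $i$.

(ii) Constant profiles give $\ell_k=J(\lam)$ for all $k$. Conversely, suppose that $\ell_K\le J(\lam)$. Since $J(\lam)\le\frac12\log\kappa$, some $j<K$ has $J(\vb_j)\le\xi:=\frac{\log\kappa}{2(K-1)}$. Normalize $\av{\vb_j}=1$. Pinsker's inequality for the uniform distribution and $\vb_j/n$ gives $\av{|\vb_j-1|}\le2\sqrt\xi$. Hence $\av{\lam\vb_j}\ge(1-2\kappa\sqrt\xi)\av{\lam}$, and for large $K$,
\[
\ell_j\ge J(\lam\vb_j)\ge J(\lam)+\tfrac12\log\big(1-2\kappa\sqrt\xi\big).\qedhere
\]
\end{proof}

The number $J(\lam)$ is the loss of an ideal quantizer with isotropic error, so it measures the entire benefit of having calibration data. By part (ii), a code with many well-separated levels gives up almost all of this benefit at one of them at least. The loss is already visible for two levels and moderate spectra. If half of the eigenvalues equal $100$ and the others equal $1$, the total loss in part (i) is about $0.8$ bit per weight.

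\begin{remark}
If the coarsest model is optimal, then $\vb_1\propto1/\lam$ and every finer model loses at least $J(1/\lam)$. If the finest model is optimal, then all earlier profiles are constant and every coarser model loses $J(\lam)$. This agrees qualitatively with the experiments on refining and truncating GPTQ in \cite{park,kleinegger}.
\end{remark}

\subsection{Nesting a network layer}

We now allow any number of neurons, any spectrum and any levels, and we study the ratios $r_k/R(t_k)$. Our building block is Algorithm \ref{alg:one}, which encodes one neuron at one level. Its first loop moves the weights along the kernel of the data, as in the pre-processing of Maly and Saab \cite{maly}, although here entries are driven to zero. The second loop is GPTQ with unbiased rounding \cite{frantar,chee}, with step sizes adapted to the Cholesky factor as in \cite{lifar}. By Lemma \ref{lem:one}, if $\Hb$ has rank at most $m$, the output can be stored with
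\begin{equation}\label{eq:one}
R(t)+C\,\frac mn\log\Big(2+\frac nm\big(1+R(t)\big)\Big)
\end{equation}
bits per weight.

\begin{algorithm}[t]
\caption{Encoding one neuron at one level}\label{alg:one}
\begin{algorithmic}[1]
\Require{$\Hb$ of rank at most $m\le n$, a level $t$, and $\w\in\R^n$ with $\|\w\|_1\le n$}
\State $\z\gets\w$
\While{$\z$ has more than $m$ non-zero entries}
\State Pick a non-zero $\x\in\ker\Hb$, supported within the support of $\z$, with $\sum_i\sign(z_i)x_i\le0$
\State Move $\z$ in direction $\x$ until one of its non-zero entries vanishes
\EndWhile
\State Choose a set $T$ of $m$ coordinates containing the support of $\z$, and label them $1,\dots,m$
\State Factor $\I+\Hb_{T,T}/t=\M^\top\M$ with $\M$ upper triangular and $M_{ii}>0$; set $k_i=\lceil\log M_{ii}\rceil$
\Repeat
\For{$i=m,\dots,1$}
\State $y_i\gets z_i-\sum_{j>i}(M_{ij}/M_{ii})(q_j-z_j)$
\State Round $y_i$ randomly and without bias to a neighboring point $q_i\in2^{-k_i}\mathbb Z$
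\EndFor
\Until{$\|\q-\z\|_{\Hb}^2\le D(t)$ and $\|\q-\z\|_2^2\le m$, where $\q$ is zero outside $T$}
\Ensure{$\q$, for which $\|\w-\q\|_{\Hb}^2\le D(t)$}
\end{algorithmic}
\end{algorithm}

A naive way to nest is to encode the neurons in cyclic order, each time from scratch and at a higher rate. A \emph{schedule} is a non-decreasing sequence $b=(b_1,b_2,\dots)$ of positive numbers, where $b_l$ is the rate of the $l$-th encoding. Let $l(R)=\min\{l\colon b_l\ge R\}$. All neurons have reached rate $R$ after $l(R)+N-1$ encodings, at a total of
\begin{equation}\label{eq:cost}
\operatorname{cost}(b,R)=\frac1N\sum_{l=1}^{l(R)+N-1}b_l
\end{equation}
bits per weight. Optimizing such schedules is the classical problem of sequencing contract algorithms, from which both the geometric schedule below and its ratio are known \cite{russell,zilberstein}. A second naive way to nest is to store the eigenvectors of $\Hb$.

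\begin{theorem}\label{thm:upper}
For all $n$, $N$, $\lam$ and all levels, there are nested codes that serve every pair $(\W,\Hb)$ with bounded $\W$ and whose rates satisfy, respectively,
\begin{align}
r_k&\le\Big(1+\frac1N\Big)^{N+1}R(t_k)+C\log^2\big(2+R(t_k)\big),\label{eq:upper1}\\
r_k&\le\Big(1+\frac nN\Big)\big(R(t_k)+\log(8n)\big).\label{eq:upper2}
\end{align}
\end{theorem}

\begin{proof}
For \eqref{eq:upper1}, let $a=1+1/N$ and $b_l=a^{l-1}$. The $l$-th block of the string encodes neuron $l$ modulo $N$ by Algorithm \ref{alg:one}, with $m=n$ and at the level $t$ for which $R(t)=b_l$. For $R=R(t_k)$, the decoder reads $l(R)+N-1$ blocks and keeps the last $N$. Each of these has error at most $D(t_k)$. Moreover,
\[
\operatorname{cost}(b,R)\le\frac{a^{l(R)+N-1}}{N(a-1)}=a^Nb_{l(R)}\le a^{N+1}\max\{R,1\}.
\]
At most $CN\log(2+R)$ blocks are read, and by \eqref{eq:one} each has an overhead of at most $Cn\log(2+R)$ bits. This proves \eqref{eq:upper1}.

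For \eqref{eq:upper2}, let $\ub_1,\dots,\ub_n$ be orthonormal eigenvectors of $\Hb$. The $n+N$ entries of $\ub_i$ and $\W^\top\ub_i/n$ lie in $[-1,1]$. For a level $t$, put $\tau_i=\min\{1,\sqrt{t/\lambda_i}\}/(4n)$ and store the first $\lceil\log(1/\tau_i)\rceil$ binary digits of each of these entries. The stored digits are nested as $t$ decreases, and their number obeys \eqref{eq:upper2}. They provide vectors $\hat\ub_i$ and $\hat\y_i$ with $\|\hat\ub_i-\ub_i\|_\infty\le\tau_i$ and $\|\hat\y_i-\W^\top\ub_i\|_\infty\le n\tau_i$. The decoder returns any bounded $\Q$ with $\|\Q^\top\hat\ub_i-\hat\y_i\|_\infty\le2n\tau_i$ for all $i$. Such a matrix exists, since $\W$ is one. Then $\|(\W-\Q)^\top\ub_i\|_\infty\le4n\tau_i$, so $\|\W-\Q\|_{\Hb}^2\le N\sum_i\lambda_i(4n\tau_i)^2=ND(t)$.
\end{proof}

To show that these constructions cannot be improved in general, we use spectra with a few widely separated eigenvalues. Let $m_1,\dots,m_K$ be positive integers with sum $m\le n$, and let $h_1>\dots>h_K>h_{K+1}=0$ and $\varepsilon\in(0,1)$ satisfy
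\begin{equation}\label{eq:gap}
h_{j+1}+\log\frac{2(n+N)}{m_j}\le\varepsilon h_j\qquad\text{for all }j\in[K].
\end{equation}
The associated \emph{staircase} has the eigenvalue $4^{h_j}$ with multiplicity $m_j$, has $n-m$ zero eigenvalues, and has the levels $t_k=4^{h_{k+1}}$. Thus
\begin{equation}\label{eq:stairrate}
nR(t_k)=\sum_{j\le k}m_j(h_j-h_{k+1}).
\end{equation}
In the next theorem, $s_k$ counts the new directions that the models $\Q_2,\dots,\Q_k$ add to $\Q_1$. Each new direction has to be aligned again with all earlier eigenspaces, which gives the first sum in \eqref{eq:converse}. If few directions are added later, then the present model must already be accurate on the later eigenspaces, which gives the second sum.

\begin{theorem}\label{thm:converse}
For every reliable nested code for a staircase, there are integers $0=s_1\le\dots\le s_K\le KN$ such that, for all $k\in[K]$,
\begin{equation}\label{eq:converse}
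B_k\ge\sum_{j\le k}(N+s_k-s_j)\,m_jh_j+\sum_{j>k}(N+s_k-s_j)_+(m_j-s_j)_+\,h_j-C\varepsilon KN\sum_{j=1}^Km_jh_j .
\end{equation}
\end{theorem}

\begin{proof}
Note that \eqref{eq:gap} implies $\varepsilon h_j\ge1$.

\emph{Step 1: Passing to a Gaussian matrix.} Let $\G\in\R^{m\times n}$ be standard Gaussian and independent of $\W$. We obtain the first $m$ eigenvectors of $\Hb$ by applying the Gram--Schmidt process to the rows of $\G$, which gives $\Hb$ the distribution in Definition \ref{def:code}. Set
\begin{equation}\label{eq:Z}
\Z=\Big(\G\ \Big|\ \frac{\G\W}{30\sqrt n}\Big)\in\R^{m\times(n+N)},
\end{equation}
and split $\G$ and $\Z$ into consecutive blocks $\G_j$ and $\Z_j$ of $m_j$ rows. Let $\mathcal G$ be the event of Lemma \ref{lem:density}. On it, $\|\G\|\le30\sqrt n$ and $\|\Z\|\le C\sqrt{n+N}$, and the law of $\Z$ is at most $C^{mN}$ times the standard Gaussian measure $\gamma$.

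Suppose that $\mathcal G$ occurs and the pair is served. Define
\[
\A_k=\begin{pmatrix}\Q_k/(30\sqrt n)\\-\I\end{pmatrix}\in\R^{(n+N)\times N},\qquad\V_k=\A_k(\A_k^\top\A_k)^{-1/2}.
\]
Then $\V_k$ has orthonormal columns, $\A_k^\top\A_k\succeq\I$, and $\Z_j\A_k=\G_j(\Q_k-\W)/(30\sqrt n)$. The rows of $\G_j$ lie in the span of the eigenvectors with eigenvalue at least $4^{h_j}$. Since $D(t_k)\le nt_k$, it follows that
\begin{equation}\label{eq:ZV}
\|\Z_j\V_k\|_F\le2^{-h_j}\|\W-\Q_k\|_{\Hb}\le\sqrt{Nn}\;2^{h_{j+1}-h_j}\qquad\text{for }j\le k.
\end{equation}

\emph{Step 2: Counting new directions.} We define subspaces $\{\mathbf 0\}=L_0\subset L_1\subset\dots\subset L_K$ of $\R^{n+N}$, with orthogonal projections $\Pb_k$. Let the columns of $\Y_k$ be the right singular vectors of $(\I-\Pb_{k-1})\V_k$ whose singular values exceed $2^{-h_k}$, and put
\[
L_k=L_{k-1}+\range(\V_k\Y_k),\qquad s_k=\dim L_k-N .
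\]
Then $s_1=0$, and for $k\ge2$ the matrix $\Y_k$ has $s_k-s_{k-1}\le N$ columns. By construction, $\|(\I-\Pb_k)\V_k\|\le2^{-h_k}\le1/2$, so all singular values of $\Pb_k\V_k$ are at least $1/2$. Let $\beta_j=C\sqrt{N(n+N)}\,2^{h_{j+1}-h_j}$ with a sufficiently large constant. From \eqref{eq:ZV} and the bound on $\|\Z\|$ we get
\begin{equation}\label{eq:beta}
\|\Z_j\Pb_j\V_j\|_F\le\beta_j,\qquad\|\Z_j\V_k\Y_k\|_F\le\beta_j\quad\text{for }k>j .
\end{equation}
There is an event $\Omega\subset\mathcal G$ of probability at least $\frac14(N+1)^{-K}$ on which the pair is served and $(s_1,\dots,s_K)$ takes one fixed value. Fix $k$ and a prefix of length $B_k$ that occurs on $\Omega$. This prefix determines $\V_j$, $\Y_j$ and $L_j$ for $j\le k$. We show that, on $\Omega$, it confines each block $\Z_j$ to a fixed set of small Gaussian measure.

\emph{Step 3: A small-ball estimate.} Let $\A$ be a fixed matrix with $n+N$ rows and $p\le KN$ linearly independent columns. Under $\gamma$, the rows of $\Z_j\A$ are independent Gaussians with covariance $\A^\top\A$. Multiplying the maximal density by the volume of a ball gives
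\begin{equation}\label{eq:smallball}
\begin{aligned}
\gamma\big(\|\Z_j\A\|_F\le3\sqrt K\beta_j\big)&\le\det(\A^\top\A)^{-m_j/2}\Big(\frac{9eK\beta_j^2}{m_jp}\Big)^{m_jp/2}\\
&\le\det(\A^\top\A)^{-m_j/2}\;2^{-pm_jh_j+C\varepsilon KNm_jh_j}.
\end{aligned}
\end{equation}
The second inequality uses \eqref{eq:gap} and $p\log(KN/p)\le KN$.

\emph{Step 4: The blocks $j\le k$.} The matrix
\[
\A=\big(\Pb_j\V_j\ \big|\ \V_{j+1}\Y_{j+1}\ \big|\cdots\big|\ \V_k\Y_k\big)
\]
is determined by the prefix and has $p=N+s_k-s_j$ columns. By \eqref{eq:beta}, $\|\Z_j\A\|_F\le\sqrt K\beta_j$. For $j<l\le k$, the columns preceding $\V_l\Y_l$ lie in $L_{l-1}$, and the singular values of $(\I-\Pb_{l-1})\V_l\Y_l$ exceed $2^{-h_l}\ge2^{-h_{j+1}}$. Block-wise orthogonalization therefore gives $\det(\A^\top\A)\ge4^{-N-KNh_{j+1}}$. By \eqref{eq:smallball} and \eqref{eq:gap}, the block $\Z_j$ lies in a fixed set of measure at most
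\begin{equation}\label{eq:past}
2^{-(N+s_k-s_j)m_jh_j+C\varepsilon KNm_jh_j}.
\end{equation}

\emph{Step 5: The blocks $j>k$.} We claim that $\Z_j$ lies in a fixed set of measure at most
\begin{equation}\label{eq:future}
2^{-(N+s_k-s_j)_+(m_j-s_j)_+h_j+C\varepsilon KNm_jh_j}.
\end{equation}
We may assume that $p=N+s_k-s_j>0$ and $s_j<m_j$. Both $\range(\Pb_j\V_j)$ and $L_k$ lie in $L_j$, so their intersection has dimension at least $N+(N+s_k)-(N+s_j)=p$. Let $\F$ consist of $p$ orthonormal vectors in this intersection. Since the singular values of $\Pb_j\V_j$ are at least $1/2$, we have $\|\Z_j\F\|_F\le2\beta_j$.

The matrix $\F$ is not determined by the prefix, but its range lies in $L_k$, which is determined and has dimension $p+s_j$. By \cite{szarek}, for $0<\delta\le1$ the $p$-dimensional subspaces of $\R^{p+s}$ have a $\delta$-net of size at most $(C/\delta)^{ps}$, where the distance is the operator norm of the difference of the projections. We fix such a net in $L_k$ with $\delta=2^{-h_j}$. As $p\le N$, one of its members has an orthonormal basis $\F'$ with
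\[
\|\Z_j\F'\|_F\le\|\Z_j\F\|_F+\|\Z\|\,2^{-h_j}\sqrt N\le3\beta_j .
\]
Now \eqref{eq:smallball} and a union bound over the $(C2^{h_j})^{ps_j}$ members of the net give \eqref{eq:future}, because $C^{ps_j}\le C^{Nm_j}$.

\emph{Step 6: Conclusion.} The blocks $\Z_j$ are independent under $\gamma$. Summing over prefixes, we find that $\frac14(N+1)^{-K}$ is at most $2^{B_k}C^{mN}$ times the product of the bounds \eqref{eq:past} and \eqref{eq:future}. Taking logarithms and using $\varepsilon h_j\ge1$ yields \eqref{eq:converse}.
\end{proof}

Our first application concerns layers with many more inputs than neurons. Whatever bit widths are prescribed, there is a spectrum on which no nested code improves on encoding from scratch.

\begin{corollary}\label{cor:restart}
Let $0<R_1<\dots<R_K$ and $\eta>0$. If $n/N$ is large enough in terms of these numbers, there is a staircase with $R_k-\eta\le R(t_k)\le R_k$ for which the following hold.
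\begin{enumerate}[label=(\roman*)]
\item Each level $t_k$ by itself can be served, for all bounded $\W$ and all $\Hb$, at rate at most $R_k+\eta$.
\item For every reliable nested code there is a schedule $b$ with values in $\{R_1,\dots,R_K\}$ such that $r_k\ge\operatorname{cost}(b,R_k)-\eta$ for all $k$.
\end{enumerate}
Consequently, for no $N$ can the factor $(1+1/N)^{N+1}$ in \eqref{eq:upper1} be decreased.
\end{corollary}

\begin{proof}
Put $\alpha_j=R_j-R_{j-1}$, where $R_0=0$, and let $\varepsilon>0$ be small. Choose $h_K,\dots,h_1$, in this order, so large that $h_j\ge K\alpha_j/\varepsilon$ and $h_{j+1}+\log(8h_j/\alpha_j)\le\varepsilon h_j$. Set $m_j=\lfloor\alpha_jn/h_j\rfloor$. For large $n/N$, condition \eqref{eq:gap} holds and $m\le\varepsilon n$. By \eqref{eq:stairrate},
\[
(1-\varepsilon)R_k-Kh_1/n\le R(t_k)\le R_k .
\]
The overhead in \eqref{eq:one} is at most $C\varepsilon\log(2+(1+R_K)/\varepsilon)$, which proves (i).

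Since $(m_j-s_j)h_j\ge\alpha_jn-2KNh_1$, Theorem \ref{thm:converse} gives
\[
r_k\ge\frac1N\sum_{j=1}^K\alpha_j(N+s_k-s_j)_+-C\varepsilon KR_K-CK^3h_1\frac Nn .
\]
The last two terms total at most $\eta$ if first $\varepsilon$ and then $N/n$ are small enough. Define $b_l=\sum_{j\colon s_j<l}\alpha_j$. This is a schedule with values in $\{R_1,\dots,R_K\}$ and with $l(R_k)=s_k+1$. Exchanging the order of summation in \eqref{eq:cost} shows that the first term above equals $\operatorname{cost}(b,R_k)$, which proves (ii).

For the last claim, let $\rho<(1+1/N)^{N+1}$, take $K$ from Lemma \ref{lem:schedule}, and set $R_k=kR_1$. Then every reliable code has $r_k\ge\rho R_k-\eta$ for some $k$. Since $R_1$ can be arbitrarily large, the additive term in \eqref{eq:upper1} is negligible. Finally, for large $n$, a code that serves all bounded $\W$ is reliable.
\end{proof}

When the number of neurons is comparable to $n$ or larger, the decoder can learn much about $\Hb$ from the string itself. Theorem \ref{thm:converse} accounts for this through the factors $(m_j-s_j)_+$, and a multiplicative loss remains even for two levels.

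\begin{corollary}\label{cor:wide}
Let $\eta>0$, let $n$ be large enough in terms of $\eta$, let $N$ be arbitrary, and put $x=\min\{1,n/N\}$. There are staircases with $K=2$ and arbitrarily large $R(t_1)$ on which every reliable nested code satisfies
\[
\max_{k=1,2}\ \frac{r_k}{R(t_k)}\ \ge\ 1+x\max\Big\{\frac14,\,1-4\sqrt x\Big\}-\eta .
\]
\end{corollary}

\begin{proof}
Let $\varepsilon$ be a small multiple of $\eta$, and let $m_1=\lfloor\varepsilon n/4\rfloor$ and $m_2=n-m_1$. For a parameter $\alpha\in(0,1]$, define $h_1$ by $m_2h_2=\alpha m_1h_1$. Then $h_2\le\varepsilon h_1/3$, so \eqref{eq:gap} holds for all large $h_2$. By \eqref{eq:stairrate}, $nR(t_1)\le m_1h_1$ and $nR(t_2)=(1+\alpha)m_1h_1$. Write $u=s_2/\min\{n,N\}$, so that $s_2/N=xu$ and $s_2/m_2\le(1+\varepsilon)u$. Theorem \ref{thm:converse} gives
\[
\frac{r_1}{R(t_1)}\ge1+\alpha(1-xu)_+(1-u)_+-C\varepsilon,\qquad
\frac{r_2}{R(t_2)}\ge1+\frac{xu}{1+\alpha}-C\varepsilon .
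\]
Take $\alpha=1$. If $u\le1/2$, then $\alpha(1-xu)(1-u)\ge1/4\ge x/4$, and otherwise $xu/(1+\alpha)\ge x/4$. When $x\le1/16$, we may instead take $\alpha=2\sqrt x$. If $u\le1-\alpha$, then $\alpha(1-xu)(1-u)\ge\alpha^2(1-x)\ge x$, and otherwise $xu/(1+\alpha)\ge x(1-2\alpha)$.
\end{proof}

By \eqref{eq:one}, either level alone can be served at rate $(1+o(1))R(t_k)$ as $R(t_1)\to\infty$, so this loss is again due to nesting. Each construction in Theorem \ref{thm:upper} is therefore asymptotically optimal in one regime: encoding from scratch for $N\ll n$, and storing the eigenvectors for $N\gg n$.

\begin{remark}
We do not determine the exact worst-case factor when $N$ is proportional to $n$. For square layers, our bounds place it between $5/4-o(1)$ and $2$. The staircases are also very ill-conditioned. They rule out uniform guarantees such as \eqref{eq:hop}, but they do not predict the size of the loss for a particular trained network.
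\end{remark}

\subsection{Computational complexity}

The optimal factor in \eqref{eq:upper1} is attained in polynomial time. For $m=n$, the first loop of Algorithm \ref{alg:one} is void and the Cholesky factorization takes $\mathcal O(n^3)$ arithmetic operations. One rounding pass takes $\mathcal O(n^2)$ operations, and by Lemma \ref{lem:one} at most two passes are needed on average. Encoding a layer for all rates up to $R$ thus takes $\mathcal O(Nn^3\log(2+R))$ operations in expectation, and the decoder only reads binary digits. The code \eqref{eq:upper2} requires one eigendecomposition for encoding and one linear program per neuron for decoding. In contrast, the codebooks in Theorem \ref{thm:neuron}(i) have exponential size and only serve to show that the losses \eqref{eq:loss} are exact.

\appendix

\section{Technical addendum}

The first two lemmas provide the volume estimates for Theorem \ref{thm:neuron}. We keep the assumptions and notation of its proof, in particular \eqref{eq:sandwich} and \eqref{eq:f}, and abbreviate $\Ec=\Ec_{\Hb}$.

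\begin{lemma}\label{lem:volume}
If $n$ is large in terms of $\kappa$ and $\eta$, then $\psi(\delta)-\eta\le f(\delta)\le\psi(\delta)$ for all $\delta>0$.
\end{lemma}

\begin{proof}
We may take $\Hb$ diagonal. Let $\vb$ attain $\psi(\delta)$. The optimality conditions give $1/v_i=\mu\lambda_i+\nu$ with $\mu,\nu\ge0$, and complementary slackness gives $\mu+\nu\delta^2=1$. Every $\e\in\Ec\cap\delta\Bc$ thus satisfies $\sum_ie_i^2/v_i\le n$. In other words, it lies in the ellipsoid $\diag(\sqrt{\vb})\Bc$, whose volume is $2^{n\psi(\delta)}\vol(\Bc)$. Hence $f\le\psi$.

By the formula for $v_i$, any two entries of $\vb$, and any two entries of $\lam\vb$, differ by a factor of at most $\kappa$. So the vectors $\mathbf c=\lam\vb$ and $\mathbf c=\vb/\delta^2$ both have average at most $1$ and entries at most $\kappa$. Let $\y$ be uniform in $\Bc$. Then $\E y_i^2\le1$ and $\E y_i^4\le3$, and the $y_i^2$ are pairwise negatively correlated. By Chebyshev's inequality, $\sum_ic_iy_i^2>(1+\eta)n$ has probability at most $3\kappa^2/(\eta^2n)\le1/4$. Therefore at least half of the ellipsoid lies in $\sqrt{1+\eta}\,(\Ec\cap\delta\Bc)$, and $f\ge\psi-\frac12\log(1+\eta)-\frac1n\ge\psi-\eta$.
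\end{proof}

The next proof uses Anderson's inequality \cite{anderson}, which states that $\vol(S\cap(\x+S'))\le\vol(S\cap S')$ for all origin-symmetric convex bodies $S,S'$ and all $\x$.

\begin{lemma}\label{lem:slices}
Let $L\subset\R^n$ be a subspace of dimension at most $K$, let $\delta\ge\lambda_1^{-1/2}$, and let $n$ be large in terms of $\kappa$, $K$ and $\eta$.
\begin{enumerate}[label=(\alph*)]
\item The set $\{\e\in\Ec\colon\dist(\e,L)\le(1+\eta)\delta\sqrt n\}$ has volume at most $2^{n(f(\delta)+C\eta)}\vol(\Bc)$.
\item Suppose also that $\delta\le2\lambda_n^{-1/2}$, and let $\tht$ be uniform on the sphere of radius $\sqrt n$ in $L^\perp$. Then $\prob{\x+\delta\tht\in(1+\eta)\Ec}\le2^{n(f(\delta)-\log\delta+C\eta)}$ for every $\x\in\R^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The projection of $\Ec$ onto $L$ lies in $\lambda_n^{-1/2}\Bc$, so it is covered by $(3\sqrt\kappa/\eta)^K$ translates of $\eta\delta\Bc$. The set in question is then covered by equally many sets of the form $\Ec\cap(\x+(1+2\eta)\delta\Bc)$. By Anderson's inequality, each has volume at most $(1+2\eta)^n\vol(\Ec\cap\delta\Bc)$.

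(b) Let $\y$ be uniform in $\Bc$, and realize $\tht$ as the projection of $\y$ onto $L^\perp$, rescaled to length $\sqrt n$. By rotation invariance, $\|\y-\tht\|_2$ is independent of $\tht$. For large $n$ it is at most $\eta\sqrt{n/\kappa}$ with probability at least $1/2$, and in that case $\delta(\y-\tht)\in2\eta\Ec$. Hence, again by Anderson's inequality,
\[
\prob{\x+\delta\tht\in(1+\eta)\Ec}\le2\,\prob{\x+\delta\y\in(1+3\eta)\Ec}\le2(1+3\eta)^n\,\frac{\vol(\Ec\cap\delta\Bc)}{\vol(\delta\Bc)}.\qedhere
\]
\end{proof}

We next verify the claims made about Algorithm \ref{alg:one}.

\begin{lemma}\label{lem:one}
Each rounding pass of Algorithm \ref{alg:one} is accepted with probability at least $1/2$. The output satisfies $\|\w-\q\|_{\Hb}^2\le D(t)$ and can be described, without reference to $\Hb$, at the rate \eqref{eq:one}.
\end{lemma}

\begin{proof}
In the first loop, $\x$ exists because any $m+1$ columns of $\Hb$ are dependent. The sign condition ensures that some entry of $\z$ moves towards zero and that $\|\z\|_1$ does not increase. The loop therefore ends with $\Hb\z=\Hb\w$ and $\|\z\|_1\le n$. In particular, $\|\w-\q\|_{\Hb}=\|\z-\q\|_{\Hb}$.

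From now on we restrict all vectors to $T$. The $i$-th entry of $\M(\q-\z)$ is $M_{ii}(q_i-y_i)$. Taken in the order $i=m,\dots,1$, these entries are martingale differences of variance at most $1/4$. Hence
\[
\E(\q-\z)(\q-\z)^\top\preceq\tfrac14(\I+\Hb_{T,T}/t)^{-1}.
\]
By interlacing, the ordered eigenvalues $\mu_i$ of $\Hb_{T,T}$ satisfy $\mu_i\le\lambda_i$. It follows that $\E\|\q-\z\|_{\Hb}^2\le\frac14\sum_i\frac{\mu_it}{\mu_i+t}\le D(t)/4$ and $\E\|\q-\z\|_2^2\le m/4$. Markov's inequality gives the acceptance probability.

Since $\M^\top\M\succeq\I$, we have $M_{ii}\ge1$ and thus $k_i\ge0$. Moreover,
\[
\sum_ik_i\le m+\frac12\sum_i\log\Big(1+\frac{\mu_i}t\Big)\le nR(t)+2m,\qquad\|\q\|_1\le\|\z\|_1+m\le2n .
\]
With a self-delimiting code that spends $C\log(2+k)$ bits on the integer $k\ge0$, any $m$ such integers with sum at most $S$ take at most $Cm\log(2+S/m)$ bits, by concavity. We store in this way the gaps between the elements of $T$, the exponents $k_i$, and the integer parts of the $|q_i|$. The signs and the fractional digits take $m+\sum_ik_i$ further bits. Padding to a fixed length gives \eqref{eq:one}.
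\end{proof}

The following comparison was used in the proof of Theorem \ref{thm:converse}.

\begin{lemma}\label{lem:density}
Let $m\le n$ and let $\Z$ be as in \eqref{eq:Z}. There is an event $\mathcal G$ of probability at least $3/4$ on which $\|\G\|\le30\sqrt n$ and $\|\Z\|\le C\sqrt{n+N}$, and such that $\prob{\mathcal G\cap\{\Z\in S\}}\le C^{mN}\gamma(S)$ for every Borel set $S$.
\end{lemma}

\begin{proof}
We have $\E\|\G\|\le2\sqrt n$ and $\E\|\W\|\le\sqrt n+\sqrt N$. The determinant of $\G\G^\top$ is a product of independent chi-squared variables with $n,\dots,n-m+1$ degrees of freedom. Since $\E(\chi_k^2)^{-1/4}\le Ck^{-1/4}$ and $n(n-1)\cdots(n-m+1)\ge(n/e)^m$, we get $\E\det(\G\G^\top/n)^{-1/4}\le C^m$. By Markov's inequality, each of the conditions
\[
\|\G\|\le30\sqrt n,\qquad\|\W\|\le15(\sqrt n+\sqrt N),\qquad\det(\G\G^\top/n)\ge c^m
\]
fails with probability at most $1/15$. Let $\mathcal G$ be the event that all three hold. On it, $\|\Z\|\le\|\G\|+\|\W\|$.

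Condition on a matrix $\G$ that satisfies the first and third conditions. The last $N$ columns of $\Z$ are then independent centered Gaussians with covariance $\boldsymbol\Sigma=\G\G^\top/(900n)\preceq\I$. Their joint density is at most $\det(\boldsymbol\Sigma)^{-N/2}\le C^{mN}$ times the standard Gaussian density.
\end{proof}

The last lemma is a finite form of the known lower bound for contract schedules \cite{zilberstein}. We include a proof because we need it for finitely many rates.

\begin{lemma}\label{lem:schedule}
For every $\rho<(1+1/N)^{N+1}$ there is a $K$ such that every schedule $b$ that takes values in $[K]$ and reaches $K$ satisfies $\operatorname{cost}(b,k)>\rho k$ for some $k\in[K]$.
\end{lemma}

\begin{proof}
Suppose that for every $K$ some such schedule has $\operatorname{cost}(b,k)\le\rho k$ for all $k\in[K]$, and write $S_l=b_1+\dots+b_l$. The case $k=1$ gives $b_1\le\rho N$. If $b_l<K$, then $k=b_l+1$ has $l(k)\ge l+1$, so
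\begin{equation}\label{eq:rec}
S_{l+N}\le\rho N(b_l+1).
\end{equation}
By induction, each $b_l$ is bounded independently of $K$. A diagonal argument then produces one infinite sequence of positive integers that satisfies \eqref{eq:rec} for all $l$. Let $a=\liminf_lS_l/S_{l-1}\ge1$, which is finite by \eqref{eq:rec}. Divide \eqref{eq:rec} by $S_l$ and pass to a subsequence along which $S_l/S_{l-1}\to a$. Since $S_l\to\infty$, we obtain $a^N\le\rho N(1-1/a)$. Thus $a>1$ and $\rho\ge a^{N+1}/(N(a-1))$. The right-hand side is smallest at $a=1+1/N$, where it equals $(1+1/N)^{N+1}$, a contradiction.
\end{proof}

\end{document}
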